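# Minimizing high-order tensors of constant rank: Hard local minima, exponential descent, and approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the search for a small entry in a tensor of order $N$ that is given as a sum of $R$ rank-one terms, with $R$ fixed. Sidiropoulos, Karakasis, and Konar showed that finding the smallest entry is NP-hard for $R=2$ and non-negative factors. We show that much weaker goals are also intractable at constant rank. Finding *any* entry that cannot be lowered by changing one index is PLS-complete for $R=4$ and non-negative factors. Finding a local minimizer of the tight continuous relaxation is likewise PLS-hard. For $R=6$ there are starting points from which every descent path to a local minimum, discrete or continuous, has length $2^{\Omega(N)}$; this needs no complexity assumption. We also classify the global problem at every fixed rank, for smallest and largest entries of polyadic and tensor train models, with or without non-negativity. In particular, with arbitrary signs, rank two is strongly NP-hard but has a fully polynomial approximation scheme, while at rank three no finite relative error can be guaranteed unless P = NP.

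## I. Introduction

A low-rank model describes exponentially many numbers using few parameters, and one often needs the smallest or largest of them. The mode of a mixture of product distributions is an example. Integer least squares and the decoding of parity check codes can also be written in this form [1].

Since the exact problem is hard, it is usually attacked by descent, either on the indices or on a continuous relaxation. One then hopes to obtain a nearly optimal entry, or at least a locally optimal one. This paper asks whether constant rank makes these goals attainable.

### A. Prior work

The main theorem of Sidiropoulos, Karakasis, and Konar [1, Theorem 1] states that finding the smallest entry is NP-hard at rank two with non-negative factors. They extend it to tensor trains, solve the rank-one case in polynomial time, and give a tight relaxation with gradient-based algorithms. Their hardness result concerns exact global minimization only. They read it as an exponential lower bound in $N$, which NP-hardness alone does not supply. The Exponential Time Hypothesis, the usual basis for such bounds, has recently been reported false; see [2].

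Altschuler and Boix-Adserà approximate the minimum at fixed rank to an *additive* error, in time polynomial in the scale of the tensor divided by that error [3, Theorem 7.4]. They also prove hardness when the rank grows with the input [4, Lemma 4.4]. An additive guarantee gives no relative accuracy when the minimum is exponentially smaller than the other entries. Practical methods include power iteration [5], a search on tensor train cores [6], and block alternating updates [7].

Local search has its own complexity class, PLS [8]. Local Max-Cut is PLS-complete [9], so local minima are hard to find when the rank may grow with $N$. We know of no earlier result of this kind at constant rank. From Krentel [10] and Schäffer and Yannakakis [9] we borrow the idea of weighted copies of a circuit that take turns being in control. Their constructions spend separate terms on each gate, and our task is to spend only a constant number of terms in total.

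### B. Contributions

The results below go beyond [1], [3], and [4] in three ways.

- **Local minima are hard.** Finding a local minimum is PLS-complete at rank four, with non-negative factors and mode sizes at most three (Theorem 1). With non-negative factors of rank two it takes polynomial time (Proposition 2). Rank three is left open.
- **Descent takes exponentially long.** At rank six we prove an unconditional $2^{\Omega(N)}$ lower bound on every descent path from a given start, including paths through the interior of the relaxation (Theorem 2).
- **The global problem is classified.** Theorems 3 and 4 and Proposition 1 settle exact solvability and relative approximability at every fixed rank, for polyadic and tensor train models. Section V collects the answers.

## II. Preliminaries

Write $x=(x_1,\dots,x_N)$, with $x_n\in\{0,\dots,I_n-1\}$. A polyadic decomposition (CPD) and a tensor train (TT) specify a tensor by
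$$
\mathcal T(x)=\sum_{r=1}^R\prod_{n=1}^N \mathbf A_n(x_n,r)
\qquad\text{and}\qquad
\mathcal T(x)=\mathbf G_1(x_1)\cdots \mathbf G_N(x_N),
$$
respectively. Here $\mathbf G_1(i)$ is a row vector, $\mathbf G_N(i)$ is a column vector, and all inner dimensions are at most $R$. As in [1], we call $R$ the rank without requiring it to be minimal. A model is *non-negative* if all entries of its factors are. Diagonal cores turn a CPD into a TT of the same rank and preserve non-negativity.

Factor entries are rationals written in binary. Clearing denominators in each mode multiplies $\mathcal T$ by a positive constant, so they may be taken to be integers. *Strongly* NP-hard means NP-hard when these integers are polynomially bounded.

Two index tuples are *neighbors* if they differ in exactly one mode. A *local minimum* is a tuple with no neighbor of smaller value. The relaxation of [1] minimizes
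$$
f(p)=\mathbb E\,\mathcal T(x),\qquad x_n\sim p_n\ \text{independently},
$$
over tuples $p=(p_1,\dots,p_N)$ of probability vectors. We identify index tuples with the vertices of this product of simplices, and put $\|p-q\|_1=\sum_n\|p_n-q_n\|_1$.

PLS consists of the local search problems in which a starting point, the cost of a point, and a better neighbor (if one exists) are computable in polynomial time. Finding a local minimum of a CPD is therefore in PLS. The following problem is PLS-complete [8]; this formulation appears in [11, Definition 2.1].

> **LocalOpt.** Given Boolean circuits for $\sigma:\{0,1\}^d\to\{0,1\}^d$ and $c:\{0,1\}^d\to\{0,\dots,2^m-1\}$, find $a$ with $c(\sigma(a))\ge c(a)$.

Call a function *additive* if it is given as $\sum_n s_n(y_n)$ by integer tables $s_n$. Two positive rank-one terms can approximate the square of one additive function plus another, up to a shift and a scaling. The device is a truncated expansion of the kind used for border rank [12].

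**Lemma 1.** *Given additive functions $S_k(y)$ and $L_k(y)$ for $k=0,\dots,K-1$, one can compute in polynomial time a rational $\eta>0$ and a non-negative CPD of rank $2K$ such that, for all $k$ and $y$,*
$$
\left|\frac{\mathcal T(k,y)-2}{\eta^2}-S_k(y)^2-L_k(y)\right|\le\frac14 .
$$

*Proof.* Let $s_{k,n}$ and $\ell_{k,n}$ be the tables, and put
$$
H=1+\max_k\sum_n\max_i\big(|s_{k,n}(i)|+|\ell_{k,n}(i)|\big),\qquad \eta=\frac1{4H^3}.
$$
Label the columns $(k,+)$ and $(k,-)$. In the mode indexed by $k$, row $k$ has ones in these two columns and zeros elsewhere. In the mode indexed by $y_n$, row $i$ has in column $(k,\pm)$ the entry
$$
1\pm\eta s+\tfrac12\eta^2(s^2+\ell),\qquad s=s_{k,n}(i),\quad \ell=\ell_{k,n}(i).
$$
This entry is at least $1-\eta H-\eta^2H/2>0$.

Viewed as a polynomial in $\eta$, the product of these entries over $n$ begins with
$$
1\pm\eta S_k(y)+\tfrac12\eta^2\big(S_k(y)^2+L_k(y)\big).
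$$
Since $\ell$ is an integer, $|s^2+\ell|\le(|s|+|\ell|)^2$. The coefficients of each factor are thus bounded in absolute value by those of $e^{\eta(|s|+|\ell|)}$, and those of the product by those of $e^{\eta H}$. Adding the two products cancels the linear term. The terms of degree at least three contribute at most
$$
2\sum_{j\ge3}\frac{(\eta H)^j}{j!}\le(\eta H)^3=\frac{\eta^2}4 .\qquad\blacksquare
$$

## III. Theory

Every global minimum is a local minimum, and so is every point at which exact coordinate descent stops. Even this weak form of optimality is hard to achieve.

**Theorem 1.** *Finding a local minimum of a non-negative CPD of rank four is PLS-complete, even when all mode sizes are at most three. For the same models, finding a local minimizer of the relaxation $f$ is PLS-hard.*

*Proof.* We reduce from LocalOpt. The construction has a parameter $K\in\{2,3\}$ and produces rank $2K$. This theorem uses $K=2$, and the next uses $K=3$.

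*Modes.* Build one circuit of two-input NAND gates that computes both $\sigma$ and $c$. Take $K$ copies, numbered modulo $K$.

- Each input of each copy gets a binary mode. The value of the input wire is the index of that mode.
- Each gate $g$ of each copy gets a mode $y_g\in\{0,1,2\}$. The value of its output wire is $0$ if $y_g=2$, and $1$ otherwise.

Let $y$ collect these indices. One more mode holds the *phase* $k\in\{0,\dots,K-1\}$, and $x=(k,y)$.

Each mode other than the phase *owns* one residual. The *gate residual* of $g$ is $y_g$ minus the sum of the values of the two wires entering $g$. If it vanishes, the gate is evaluated correctly. The *link residual* of input $i$ of copy $h$ is the value of that input minus the value of the $i$th $\sigma$-output wire of copy $h-1$. Every residual is additive and takes values in $\{-2,\dots,2\}$.

*The cost in phase $k$.* Go through the copies in the order $k+1,\dots,k+K$, so that copy $k$ comes last. For each copy, list its link residuals and then its gate residuals in topological order, but omit the link residuals of the first copy. Call the resulting list $e_1,\dots,e_M$. By construction:

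> (P) The owner of $e_j$ does not occur in $e_1,\dots,e_{j-1}$, and it can always be reset so that $e_j=0$.

Listed residuals owned by copy $k$ are *weak*, and the other listed residuals are *strong*. Put
$$
\Lambda=10^{2M},\qquad \Theta=2^m\Lambda,\qquad D=2^{m+1}10^M,
$$
so that $D^2/2=2^{m+1}\Theta$. Let $W_j=10^{M-j}$ if $e_j$ is weak, and $W_j=D\cdot10^{M-j}$ if it is strong. The weak residuals come last, so $W_{j+1}\le W_j/10$ and
$$
\Big|\sum_{i>j}W_ie_i\Big|\le \frac{W_j}4. \tag{1}
$$
Let $S_k=\sum_jW_je_j$. Let $L_k$ be $\Lambda$ times the binary number on the $c$-output wires of copy $k-1$, so that $0\le L_k<\Theta$. Both functions are additive. Define
$$
E(k,y)=S_k(y)^2+L_k(y).
$$

Call $x=(k,y)$ *consistent* if all strong residuals of phase $k$ vanish. Its *position* $a(x)$ is the input of copy $k-1$. If $x$ is consistent, that copy is evaluated correctly and $|S_k|<10^M$. Otherwise (1) gives $|S_k|\ge3D/4$. Hence
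$$
\begin{aligned}
&E(x)<\Lambda\,\big(c(a(x))+1\big)\le\Theta &&\text{if $x$ is consistent},\\
&E(x)>2^{m+1}\Theta &&\text{otherwise}.
\end{aligned}\tag{2}
$$

*The tensor.* To remove ties, apply Lemma 1 to
$$
E'(x)=4E(x)+\sum_nx_n=(2S_k)^2+\Big(4L_k+k+\sum_ny_n\Big).
$$
In polynomial time this gives a non-negative CPD of rank $2K$ with
$$
\big|(\mathcal T(x)-2)/\eta^2-E'(x)\big|\le 1/4. \tag{3}
$$
The index sums of two neighbors differ by $1$ or $2$, so their values of $E'$ are distinct integers. By (3), neighbors never tie in $\mathcal T$. Also, a move to a neighbor that lowers $E$ lowers $E'$ by at least $2$, and therefore lowers $\mathcal T$.

*Local minima solve LocalOpt.* Let $x=(k,y)$ be a local minimum of $\mathcal T$. Suppose that some listed residual is nonzero, and let $e_j$ be the first. Reset its owner as in (P). By (1), $|S_k|\ge3W_j/4$ before the move and $|S_k|\le W_j/4$ after it. Thus $S_k^2$ drops by at least $W_j^2/2$.

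If $e_j$ is weak, its owner lies in copy $k$, so $L_k$ does not change. If $e_j$ is strong, the drop is at least $D^2/2>\Theta$, which exceeds any change in $L_k$. In both cases $E$ decreases, a contradiction.

So all residuals listed in phase $k$ vanish. Writing $a=a(x)$, we get $E(x)=\Lambda c(a)$, and copy $k$ has input $\sigma(a)$.

Now consider the neighbor $x'=(k+1,y)$. The only residuals omitted in phase $k$ are owned by copy $k+1$, and these are weak in phase $k+1$. Therefore $x'$ is consistent, with position $\sigma(a)$. Local minimality and (2) give
$$
\Lambda c(a)=E(x)\le E(x')<\Lambda\,\big(c(\sigma(a))+1\big).
$$
Hence $c(\sigma(a))\ge c(a)$, and $a$ solves LocalOpt.

*The relaxation.* Let $p$ be a local minimizer of $f$, and draw a vertex $x$ according to $p$. Independence and multilinearity give
$$
\mathbb E\, f\big((1-t)p+tx\big)=f(p),\qquad 0\le t\le1 .
$$
For small $t$, every term of this average is at least $f(p)$, so every term equals $f(p)$. Each term is a polynomial in $t$, so the equality persists at $t=1$. Thus $\mathcal T$ is constant on the support of $p$.

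That support is a product set, and neighbors never tie, so $p$ is a vertex. Since $f$ is affine along the edges leaving this vertex, it is a local minimum of $\mathcal T$. It therefore yields a solution of LocalOpt. $\blacksquare$

With three copies, a change of phase between consistent points moves the position by just one step of $\sigma$, forward or backward. This rules out shortcuts.

**Theorem 2.** *For every $d\ge7$ there are a non-negative CPD of rank six and an index tuple $x^0$ with the following properties. The order is $N=O(d)$, the mode sizes are at most three, and the factor entries have $O(d)$ bits. Every continuous curve from $x^0$ to a local minimizer of $f$ along which $f\le\mathcal T(x^0)$ has $\ell_1$ length at least $2^{d-2}$.*

*Proof.* Read $d$-bit strings as integers. Use the preceding construction with
$$
K=3,\qquad m=d,\qquad c(a)=a,\qquad \sigma(a)=\max(a-1,0).
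$$
The circuit has $O(d)$ gates, and $H=2^{O(d)}$ in Lemma 1, which gives the size bounds.

Let $x^0$ have phase $0$, input $2^d-1$ in copy $1$, and all listed residuals equal to zero. It is consistent and has position $2^d-2$. By the proof of Theorem 1, every local minimizer of $f$ is a vertex with position $0$.

*Step 1: the positions of consistent neighbors differ by at most one.* At a consistent point of phase $k$, the input of copy $k-1$ equals $\sigma$ of the input of copy $k-2$. The position can therefore be read from either copy. A single move cannot alter both copies, so consistent neighbors with the same phase have the same position.

Two distinct phases modulo $3$ can be written as $k$ and $k+1$. If $(k+1,y)$ is consistent, the same identity gives $a(k+1,y)=\sigma(a(k,y))$. This proves the claim.

*Step 2: the position is concentrated on the sublevel set.* Let $f(p)\le\mathcal T(x^0)$, and draw $x$ according to $p$. By (2), (3), and $N\le\Theta$,
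$$
4\,\mathbb E\,E(x)\le \mathbb E\,E'(x)\le E'(x^0)+\tfrac12\le4\Theta+2N+\tfrac12\le8\Theta .
$$
Since $E\ge0$, Markov's inequality and (2) show that $x$ is inconsistent with probability at most $\delta=2^{-d}$.

Fix a phase $k$ of probability at least $1/3$, and let $y$ be the non-phase part of $x$. Because $y$ is independent of the phase, $(k,y)$ is inconsistent with probability at most $3\delta$.

Consider an input bit of copy $k-1$, equal to $1$ with probability $\theta$. It is independent of the wire of copy $k-2$ to which it is linked, so the two disagree with probability at least $\min(\theta,1-\theta)$. Disagreement makes $(k,y)$ inconsistent. Hence this bit takes its likelier value with probability at least $1-3\delta$. Let $a(p)$ be the integer formed by these $d$ likelier values. At a vertex, this agrees with the earlier definition of position.

Outside an event of probability at most $(4+3d)\delta<1/4$, both $x$ and $(k,y)$ are consistent and $(k,y)$ has position $a(p)$. These two points are equal or neighbors, so Step 1 gives
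$$
\Pr_{x\sim p}\big[\,|a(x)-a(p)|\le1\,\big]>3/4. \tag{4}
$$

*Step 3: the position changes slowly.* Suppose that $p$ and $q$ lie in the sublevel set and $\|p-q\|_1\le1$. Their product distributions are within total variation distance $1/2$. The event (4) for $q$ thus has probability greater than $1/4$ under $p$, so it meets the event (4) for $p$. Therefore $|a(p)-a(q)|\le2$.

A curve of finite length $\ell$ can be cut into $\lceil\ell\rceil$ pieces of length at most one. It follows that $2\lceil\ell\rceil\ge2^d-2$, and so $\ell\ge2^{d-2}$. $\blacksquare$

**Remark 1.** An update of a single $p_n$ follows a segment of length at most $2$, on which $f$ is affine. Any method that updates one mode at a time without increasing $f$ therefore needs at least $2^{d-3}=2^{\Omega(N)}$ updates to reach a local minimizer from $x^0$. This covers discrete coordinate descent with any selection rule. Methods that update all modes at once also need $2^{\Omega(N)}$ iterations, provided the segments between their iterates stay in the sublevel set. Theorems 1 and 2 concern exact local minima, and make no claim about stationary points that are saddles.

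We now turn to the global problem.

**Theorem 3.** *The following problems are strongly NP-hard, even when every mode has size two:*

*(a) finding the smallest entry of a non-negative CPD of rank two;*

*(b) finding the largest entry of a non-negative TT of rank two;*

*(c) given a CPD of rank three with $\mathcal T\ge0$, deciding whether its smallest entry is zero.*

*Proof.* We reduce from exact cover by 3-sets, which is NP-complete [13]. The input is a list of triples $C_1,\dots,C_{N-q}\subseteq\{1,\dots,q\}$, and the question is whether some of them partition $\{1,\dots,q\}$. By repeating a triple we may assume that $N$ exceeds any fixed constant. We encode elements by primes, as is done for the subset product and product partition problems [13], [14]. For (b), the primes must also be close together.

Split $[N^3,2N^3]$ into $8N$ equal intervals. By the prime number theorem, for large $N$ one of them contains at least $N+1$ primes. We can thus find, in polynomial time, distinct primes $\pi_0,\dots,\pi_q\le2N^3$ whose pairwise ratios are at most $1+1/(8N)$. Put
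$$
\tau_n(0)=1,\quad \tau_n(1)=\prod_{j\in C_n}\frac{\pi_j}{\pi_0}\qquad(n\le N-q),
$$
$$
\tau_{N-q+j}(0)=\tau_{N-q+j}(1)=\frac{\pi_0}{\pi_j}\qquad(1\le j\le q).
$$
All these numbers are at most $(1+\frac1{8N})^3\le1+\frac1{2N}$. If $\nu_j$ counts the triples with $x_n=1$ that contain $j$, then
$$
t(x):=\prod_n\tau_n(x_n)=\prod_{j=1}^q(\pi_j/\pi_0)^{\nu_j-1}.
$$
By unique factorization, $t(x)=1$ exactly when $x$ selects an exact cover.

The tensor $t+1/t$ has a non-negative CPD of rank two. It is at least $2$, with equality exactly when $t=1$. This gives (a). Subtracting the constant rank-one tensor $2$ gives (c).

For (b), let $\beta_n=1+n/N$ and
$$
\mathbf G_n(i)=\begin{bmatrix}\tau&0\\ \tau/\beta_{n-1}-\tau^2/\beta_n&\tau^2\end{bmatrix},\qquad \tau=\tau_n(i).
$$
These matrices are non-negative because $\tau\le1+\frac1{2N}\le\beta_n/\beta_{n-1}$. With $t_n=\prod_{j\le n}\tau_j(x_j)$, induction from $t_0=\beta_0=1$ gives
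$$
(0,1)\,\mathbf G_1(x_1)\cdots\mathbf G_n(x_n)=\big(t_n-t_n^2/\beta_n,\ t_n^2\big).
$$
Absorb $(0,1)$ into the first core and $(1,0)^T$ into the last. The resulting tensor is
$$
t-\tfrac12t^2=\tfrac12-\tfrac12(t-1)^2,
$$
whose maximum is $1/2$ exactly when an exact cover exists.

In all three models, each mode contains a constant number of rationals with polynomially bounded numerators and denominators. Clearing denominators mode by mode leaves polynomially bounded integers. $\blacksquare$

**Remark 2.** Part (c) excludes every finite relative error unless P = NP. This does not depend on the minimum being zero. Take the integer-valued tensor from (c), and add $2^{-N^b}$ to its constant term, for any fixed $b\in\mathbb N$. The rank is still three, all entries are positive, and the minimum is either $2^{-N^b}$ or greater than $1$. Approximation within a factor $2^{N^b}$ is therefore NP-hard for positive tensors of rank three.

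**Remark 3.** The reduction printed in [1] uses factor entries $e^{2w_n}$, where the $w_n$ are partition weights. Even the integer parts of these entries can have exponentially many digits. Part (a) puts that theorem on a firm footing in the bit model. It also follows readily from the strong NP-hardness of product partition [14], and we include it to complete the classification. Part (b) is related to the hardness of finding the most likely string of a hidden Markov model [15], where the number of states is unbounded.

## IV. Methods

The algorithms in this section show where the hardness stops. The first uses the classical technique of trimming the states of a dynamic program [16]. For non-negative models the standard trimming rule works. With signs, cancellation can destroy all relative accuracy, so a different rule is needed.

Take an integer TT and $0<\varepsilon\le1$, and put $\rho=1+\varepsilon/(2N)$. The *scale* of a positive integer $z$ is $\lfloor\log_\rho z\rfloor$, and zero has a scale of its own. There are two rules for trimming a set of integer row vectors.

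- **Non-negative rule.** Group the vectors by the scales of all their coordinates. Keep one vector per group.
- **Planar rule.** This rule is for rank two, with shorter vectors padded by a zero. Keep the zero vector if it is present. Group the other vectors by the scale of $\|u\|_1$ and by quadrant, counting a zero coordinate as positive. From each group, keep one vector that minimizes $|u_1|/\|u\|_1$ and one that maximizes it.

> **Algorithm 1: Extreme entry by trimming**
>
> **Input:** the cores $\mathbf G_n$ and the accuracy $\varepsilon$.
>
> 1. Set $U_0=\{1\}$.
> 2. For $n=1,\dots,N-1$, form $V_n=\{u\,\mathbf G_n(i): u\in U_{n-1},\ 0\le i<I_n\}$ and trim it to $U_n$. Store with each vector an index prefix that produces it.
>
> **Output:** the index tuple of the best value $u\,\mathbf G_N(i)$ with $u\in U_{N-1}$.

**Theorem 4.** *Consider a CPD or TT that has rank two and arbitrary signs, or is non-negative and has any fixed rank. Let $\mathcal T^*$ be its smallest or its largest entry. In time polynomial in the input length and $1/\varepsilon$, Algorithm 1 returns $x$ with*
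$$
|\mathcal T(x)-\mathcal T^*|\le\varepsilon|\mathcal T^*|.
$$

*Proof.* Define the increasing function $\varphi$ by $\varphi(z)=\rho z$ for $z\ge0$ and $\varphi(z)=z/\rho$ for $z<0$. We claim that for every $u\in V_n$ and every $w=\pm\mathbf G_{n+1}(x_{n+1})\cdots\mathbf G_N(x_N)$,
$$
\min_{u'\in U_n}u'w\le\varphi(uw). \tag{5}
$$

Under the non-negative rule, the retained vector in the group of $u$ satisfies $u/\rho\le u'\le\rho u$ entrywise. Since $w\ge0$ or $w\le0$ entrywise, (5) follows.

Under the planar rule, we may assume $u\ne0$. Let $u'$ and $u''$ be the vectors retained from its group. The direction of $u$ lies between theirs, so $u=\alpha u'+\beta u''$ with $\alpha,\beta\ge0$. The $\ell_1$ norm is linear on a quadrant, and hence
$$
\|u\|_1=\alpha\|u'\|_1+\beta\|u''\|_1 .
$$
The three norms have the same scale, so $1/\rho\le\alpha+\beta\le\rho$. Therefore
$$
\min(u'w,\,u''w)\le\frac{uw}{\alpha+\beta}\le\varphi(uw),
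$$
which proves (5).

Let $\mu_n$ be the smallest entry obtainable by completing a prefix stored in $U_n$. Then $\mu_0=\min\mathcal T$, and (5) gives $\mu_n\le\varphi(\mu_{n-1})$. Since $\rho^N\le e^{\varepsilon/2}\le1+\varepsilon$, the returned value $\mu_{N-1}$ is at most $\mu_0+\varepsilon|\mu_0|$. The same argument for $-\mathcal T$, using the minus sign in $w$, handles the largest entry. The running time is bounded in Section IV-A. $\blacksquare$

For a non-negative CPD, the largest entry can even be found exactly. After taking logarithms, this is an application of known methods for convex maximization over Minkowski sums [17], [18].

**Proposition 1.** *For every fixed $R$, the largest entry of a non-negative CPD of rank $R$ can be found in polynomial time.*

*Proof.* Let the factor entries be integers in $[0,U]$, and put
$$
\delta=\frac{1}{4RN(U+1)^N}.
$$
Changing each factor entry by at most $\delta$ changes each tensor entry by at most $1/4$. Compute rational vectors $v_n(i)\in\mathbb Q^R$, of polynomial bit length, with $|e^{v_n(i)_r}-\mathbf A_n(i,r)|\le\delta$. This is possible for zero entries as well. Put $z(x)=\sum_nv_n(x_n)$. Since $\mathcal T$ is integer-valued, every maximizer of $\sum_re^{z(x)_r}$ also maximizes $\mathcal T$.

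The function $\sum_re^{z_r}$ is convex, so its maximum over the points $z(x)$ is attained at a vertex of their convex hull. Each vertex uniquely maximizes $\lambda^Tz$ for an open set of vectors $\lambda$. For a given $\lambda$, a maximizer is found by maximizing $\lambda^Tv_n(i)$ separately in each mode. The outcome is constant on each full-dimensional cell of the arrangement of hyperplanes
$$
\lambda^T\big(v_n(i)-v_n(i')\big)=0,\qquad v_n(i)\ne v_n(i').
$$
For fixed $R$ there are polynomially many cells. A point in each can be found by inserting the hyperplanes one at a time and using linear programming. Evaluate $\mathcal T$ exactly at the resulting tuples and keep the best. $\blacksquare$

Finally, Theorem 1 cannot be lowered to rank two unless every problem in PLS is solvable in polynomial time. The ordering used below is in the spirit of the greedy algorithm for selfish routing on two links in [19].

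**Proposition 2.** *A local minimum of a non-negative CPD of rank two can be found in polynomial time.*

*Proof.* Make the factors integral, and replace zeros by the $\delta$ of the preceding proof. Tensor entries change by at most $1/4$, so a local minimum of the new tensor is a local minimum of the old one. We may thus assume that all factor entries are positive.

With the other modes fixed, mode $n$ must minimize $a+z_nb$ over its rows $(a,b)$. Here $z_n>0$ is the product of the ratios $b/a$ of the rows chosen in the other modes.

Keep the rows that form the lower envelope of the lines $a+zb$ on $z>0$. Number them $1,2,\dots$ so that row $i$ is optimal exactly when
$$
\theta_{n,i-1}\le z_n\le\theta_{n,i},
$$
where $0=\theta_{n,0}<\theta_{n,1}<\cdots$ and the last threshold is $\infty$. In this order $a$ increases and $b$ decreases, so the ratio $r_{n,i}=b/a$ decreases. Give the pair $(n,i)$ the key $\kappa_{n,i}=\theta_{n,i-1}r_{n,i}$.

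Start with $x_n=1$ for all $n$. Visit the pairs $(n,i)$ with $i\ge2$ once each, in order of nondecreasing key. At $(n,i)$, set $x_n=i$ if $i>x_n$ and $z_n\ge\theta_{n,i-1}$.

Let $Z=\prod_nr_{n,x_n}$. The lower inequality $z_j\ge\theta_{j,x_j-1}$ is equivalent to $Z\ge\kappa_{j,x_j}$, and it holds initially. After a move to $(n,i)$,
$$
Z=z_nr_{n,i}\ge\kappa_{n,i}\ge\kappa_{j,x_j}\qquad\text{for every } j,
$$
by the order of the visits. So all lower inequalities hold at the end.

Suppose that the final index $x_n=i$ is not the last one. When $(n,i+1)$ was visited it was declined, so $z_n<\theta_{n,i}$ at that time. Since $z_n$ never increases, the upper inequality also holds at the end. Every mode is therefore optimal given the others. $\blacksquare$

### A. Complexity

Let $I=\max_nI_n$. All vectors in Algorithm 1 are exact products of integer cores, so their norms are at most $2^B$, with $B$ polynomial in the input length. There are $J=O(NB/\varepsilon)$ scales, and a scale is determined by exact comparison with powers of $\rho$.

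The planar rule keeps at most $8J+1$ vectors, and the non-negative rule at most $J^R$. The algorithm thus performs $O(NIJ)$ or $O(NIJ^R)$ vector-matrix products, respectively, on numbers of polynomial length. It is a fully polynomial approximation scheme (FPTAS). This is compatible with Theorem 3, because polynomially bounded factors can produce exponentially large tensor entries.

## V. Which global problems are tractable?

Rank one is solvable in polynomial time with arbitrary signs [1, Proposition 1]. Every other fixed rank appears in the table, where "hard" means that the exact problem is strongly NP-hard.

| Model | Entry sought | $R=2$ | Fixed $R\ge3$ |
|---|---|---|---|
| Non-negative CPD | largest | polynomial time | polynomial time |
| Non-negative CPD | smallest | hard; FPTAS | hard; FPTAS |
| Non-negative TT | either | hard; FPTAS | hard; FPTAS |
| CPD or TT, arbitrary signs | either | hard; FPTAS | hard; no finite relative error unless P = NP |

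The algorithms are those of Theorem 4 and Proposition 1. The hardness claims follow from Theorem 3 by writing a CPD as a TT, padding with zeros, and negating one factor when signs are allowed.

The first and third rows show that the choice of model matters. The mode of a mixture of a fixed number of discrete product distributions can be computed exactly in polynomial time. For a distribution given by a non-negative TT, the same task is NP-hard already at rank two.

## VI. Conclusions

The hardness of minimizing a constant-rank tensor extends well beyond the exact global problem of [1]. With arbitrary signs, relative approximation becomes NP-hard exactly at rank three. With non-negative factors the global minimum can be approximated at every fixed rank, yet finding an exact local minimum is PLS-complete from rank four onward. At rank six, every descent path from a suitable start is exponentially long.

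We have not settled the complexity of local minima at rank three. Our local hardness proof also uses ternary modes and factor entries with polynomially many bits. Whether it extends to binary modes, or to polynomially bounded integer entries, remains open.
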